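# Recording a trajectory in black-box quantum simulation: the minimax rate for large systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the expectation of a bounded observable at $m\ge2$ equally spaced times during $T$ steps of a quantum evolution. The step is a black box that may be controlled and reversed. For systems of at least $Cm\log^4(T/\varepsilon)$ qubits and $\varepsilon\le1/500$, we prove that accuracy $\varepsilon$ requires at least $cT\sqrt m/(\varepsilon\log^3(T/\varepsilon))$ steps in the worst case. This matches a known algorithm up to logarithmic factors. For such systems the minimax mean square error with $N\ge T\sqrt m$ steps is therefore $mT^2/N^2$, and following every step at a fixed small accuracy costs $T^{3/2}$, both up to logarithms. Classical Monte Carlo follows every step at cost $O(T)$.

## 1. Introduction

Simulations of physical systems are often run to obtain a curve, such as a magnetization or a reaction yield as a function of time. In classical Monte Carlo simulation the whole curve costs little more than its last point, because a sample path can be read without being changed. Reading a quantum system disturbs it. One must restart the simulation, measure gently or repair the disturbance, and each remedy consumes simulation steps.

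Wang (2011) posed quantum simulation as a statistical problem: with a total budget of $N$ steps, how small can the mean square error (MSE) be? For one final time and a second-order Trotter scheme, he obtained the rate $N^{-4/5}$. We ask the same question for $m$ observation times spread over $T$ steps, and optimize over all quantum procedures.

Restarting for each observation costs $O(Tm/\varepsilon^2)$ steps for root MSE $\varepsilon$. Up to logarithms, amplitude estimation reduces this to $Tm/\varepsilon$ [Knill, Ortiz and Somma (2007)], and the sequential weak measurements of Sinha (2024) reduce it to $T\sqrt m/\varepsilon^2$. Huggins et al. (2022) reached $T\sqrt m/\varepsilon$ with the gradient algorithm of Gilyén, Arunachalam and Wiebe (2019). See Xu, Yuan and Zhao (2026) for a recent application and Liu and Lin (2023) for time integrals.

Much less is known about lower bounds. A cost of order $T$ is unavoidable [Berry et al. (2007)]. Using van Apeldoorn (2021), Huggins et al. showed that $m$ general observables need order $\sqrt m/\varepsilon$ state preparations when $\varepsilon<1/(3\sqrt m)$. Their observables commute, so at fixed accuracy $O(\log m)$ preparations suffice for them. There are also reasons to hope for a cost nearly linear in $T$. Shadow tomography estimates $m$ noncommuting observables from a number of copies polylogarithmic in $m$ [Aaronson (2018), Bădescu and O'Donnell (2021) and Grewal et al. (2026)], and equilibrium correlation functions can be estimated at all lags with logarithmic overhead [Shen et al. (2026)]. We know of no published lower bound that is superlinear in $T$ at fixed accuracy.

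This paper proves that $T\sqrt m/\varepsilon$ is optimal up to logarithms for every $\varepsilon\le1/500$, provided the system has at least $Cm\log^4(T/\varepsilon)$ qubits. The bound allows time reversal, adaptive measurements and unlimited quantum memory. It is a worst-case statement about black-box dynamics. We do not claim it for local Hamiltonians or for much smaller systems.

Section 2 reviews the background. Section 3 states the results and reduces them to an information inequality. Section 4 constructs a system of harmonic oscillators and rotors that satisfies the inequality.

## 2. Brief background review

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, $\sigma_x,\sigma_y$ are Pauli matrices, and $\mathbb 1$ is the identity. Identity factors in tensor products are omitted.

### 2.1. Quantum procedures

Let $U$ be an unknown unitary on $b$ qubits. One *step* is an application of
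$$\widetilde U=\sum_{e\in\{-1,0,1\}}|e\rangle\langle e|\otimes U^e .$$
We use the tilde in the same way for other unitaries.

A *procedure* with $N$ steps works on a Hilbert space $\mathcal A$ consisting of the control, the $b$ qubits and an arbitrary memory. It starts in a fixed state, alternates $N$ steps with arbitrary unitaries that do not depend on $U$, and ends with a measurement. Intermediate measurements and randomization can be deferred to the end. The memory may hold any number of copies of the system. Only steps are charged.

### 2.2. Oscillators and Fock space

An oscillator has an annihilation operator $a$ with $[a,a^\dagger]=\mathbb 1$ and a vacuum killed by $a$. In the vacuum, $a+a^\dagger$ is standard normal. If $[A,Y]$ commutes with $Y$, then $e^{-Y}Ae^{Y}=A+[A,Y]$.

The Fock space over a Hilbert space $\mathcal H$ is $\bigoplus_{n\ge0}\operatorname{Sym}^n\mathcal H$. The creation operator $\beta^\dagger(v)$ adds a particle in state $v$. For two independent families of oscillators $\beta_i,\gamma_i$, the operators $\beta_i^\dagger+\gamma_i$ are normal and commute. In the vacuum they are independent standard complex Gaussian variables. This identifies the $L^2$ space of those variables isometrically with a subspace of the product of two Fock spaces. See Janson (1997).

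## 3. Statistical analysis of trajectory estimation

### 3.1. The estimation problem

Let $m\ge2$ and $q\ge1$ be integers, and put $T=mq$. With $|\psi_0\rangle=|0\cdots0\rangle$ and $X=\sigma_x$ on the first qubit, the quantities of interest are
$$\theta_k(U)=\langle\psi_0|U^{-kq}XU^{kq}|\psi_0\rangle,\qquad k=1,\ldots,m .$$
Here $U$ may be an exact step $e^{-iH\delta}$ or a numerical approximation of it. The targets are defined by the step actually used, so discretization bias plays no part. The minimax risk is
$$\mathcal R_N=\inf\ \sup_U\ \frac1m\sum_{k=1}^mE\big[(\hat\theta_k-\theta_k(U))^2\big],$$
where the infimum is over procedures with $N$ steps.

### 3.2. The minimax rate

**Theorem 3.1.** *Let $0<\varepsilon\le1/500$ and $b\ge Cm\log^4(T/\varepsilon)$. Suppose that a procedure with $N$ steps satisfies*
$$E\,\#\{k:|\hat\theta_k-\theta_k(U)|>\varepsilon\}\le m/3\tag{1}$$
*for every unitary $U$ on $b$ qubits. Then*
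$$N\ge\frac{c\,T\sqrt m}{\varepsilon\log^3(T/\varepsilon)} .$$

Condition (1) holds if all $m$ errors are at most $\varepsilon$ with probability $2/3$. It also holds if the average MSE is at most $\varepsilon^2/3$.

**Corollary 3.1.** *If $N\ge T\sqrt m$ and $b\ge Cm\log^4N$, then*
$$\frac{c}{\log^6N}\,\frac{mT^2}{N^2}\le\mathcal R_N\le C(\log N)^C\,\frac{mT^2}{N^2}.$$

Sinha's method treats the observables one after another, so it needs only forward steps. For these large systems and fixed small $\varepsilon$, the theorem thus shows that time reversal saves at most logarithmic factors in the worst case.

Access to the Hamiltonian does not remove the obstruction. A *block encoding* of a Hamiltonian $H$ on $b$ qubits, with $\|H\|\le1$, is a unitary on $2b$ qubits whose compression to the all-zero state of the last $b$ qubits is $H$.

**Corollary 3.2.** *Let $0<\varepsilon\le1/1000$, $\tau\ge1$ and $L=\log(\tau/\varepsilon)$, with $\tau\ge CL$ and $b\ge C\tau L^3$. Suppose that a procedure, given any block encoding of any $H$, estimates $\langle\psi_0|e^{iHt}Xe^{-iHt}|\psi_0\rangle$ within $\varepsilon$ uniformly on $[0,\tau]$, with probability at least $2/3$. Then it needs at least $c\tau^{3/2}/(\varepsilon L^{11/2})$ controlled calls to the block encoding and its inverse.*

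### 3.3. Proof of Theorem 3.1

Put $K=T/\varepsilon$ and $\mathcal K=\{k:m/2<k\le m\}$. We may assume $N\le K^2$, since otherwise the conclusion holds. The following proposition is proved in Section 4. We write $\partial_k=\partial/\partial\vartheta_k$.

**Proposition 3.1.** *Let $b\ge Cm\log^4K$. For every procedure with $N\le K^2$ steps there are a Hilbert space $\mathcal F$ and unit vectors $\Psi_\vartheta\in\mathcal A\otimes\mathcal F$, smooth in $\vartheta\in[-1,1]^{\mathcal K}$, with the following properties for each $\vartheta$.*

*(a) There is a random unitary $U$ on $b$ qubits with $|\theta_k(U)-e^{-1/2}\sin\vartheta_k|\le\varepsilon$ for all $k\in\mathcal K$. The output law averaged over $U$ is within $1/50$, in total variation, of the law of the final measurement made on $\Psi_\vartheta$.*

*(b) For all Hermitian operators $F_k$ on $\mathcal A$ with $\|F_k\|\le1$,*
$$\sum_{k\in\mathcal K}\big|\operatorname{Re}\langle F_k\Psi_\vartheta,\partial_k\Psi_\vartheta\rangle\big|\le C\,\frac{N\sqrt m}{T}\log^3K .\tag{2}$$

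We deduce the theorem by the integration by parts that underlies the van Trees inequality [Gill and Levit (1995)]. Let $p_k(\vartheta)$ be the probability under $\Psi_\vartheta$ that $|\hat\theta_k-e^{-1/2}\sin\vartheta_k|\le2\varepsilon$. By (1) and part (a),
$$\sum_{k\in\mathcal K}p_k(\vartheta)\ge\frac{49}{50}\cdot\frac m2-\frac m3\ge\frac m7 .$$

Let $u(x)=\tanh(x/(2\varepsilon))$. Then $u'\ge0$ everywhere and $u'\ge1/(5\varepsilon)$ on $[-2\varepsilon,2\varepsilon]$. Let $F_k$ be the observable $u(\hat\theta_k-e^{-1/2}\sin\vartheta_k)$. Since $e^{-1/2}\cos(1)/5\ge1/16$, differentiation gives
$$\frac{p_k(\vartheta)}{16\varepsilon}\le2\operatorname{Re}\langle F_k\Psi_\vartheta,\partial_k\Psi_\vartheta\rangle-\partial_k\langle\Psi_\vartheta,F_k\Psi_\vartheta\rangle .$$
Integrate against the density $\prod_k\cos^2(\pi\vartheta_k/2)$. After integration by parts, the last term contributes at most $2$. Summing over $k$ and using (2), we obtain
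$$\frac m{112\,\varepsilon}\le2m+C\,\frac{N\sqrt m}T\log^3K .$$
As $\varepsilon\le1/500$, the theorem follows. $\square$

The rest of this subsection prepares the proof of Proposition 3.1. We hide a system in a random subspace, so that a procedure can evolve copies of it but cannot inspect their interior. Recording the copies in an auxiliary space follows the idea of compressed and path-recording oracles [Zhandry (2019) and Ma and Huang (2025)].

Let $\mathcal L=\mathbb C\omega\oplus\mathcal M$ be a Hilbert space with a distinguished unit vector $\omega$. Let $V$ be a unitary on $\mathbb C^2\otimes\mathcal L$. Write the space of the last $b-1$ qubits as $\mathbb C|*\rangle\oplus\mathbb C^d$, where $|*\rangle=|0\cdots0\rangle$ and $d=2^{b-1}-1$. For a linear map $Y:\mathcal M\to\mathbb C^d$, put
$$E_Y=|*\rangle\langle\omega|+Y,\qquad U_Y=\mathbb 1+E_Y(V-\mathbb 1)E_Y^\dagger .$$
If $Y$ is an isometry, then $U_Y$ is unitary and
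$$U_Y^t\psi_0=E_YV^t(|0\rangle\otimes\omega).\tag{3}$$

Let $\mathcal F$ be the Fock space over $\mathbb C^d\otimes\mathcal M$. We call its particles *copies*. Define $B:\mathcal M\otimes\mathcal F\to\mathbb C^d\otimes\mathcal F$ by
$$B(v\otimes f)=d^{-1/2}\sum_{i=1}^d|i\rangle\otimes\beta^\dagger(|i\rangle\otimes v)f .$$
On states with $n$ copies, the commutation relations give
$$B^\dagger B=\mathbb 1+d^{-1}\sum_{j=1}^n\operatorname{Swap}_j,\tag{4}$$
where $\operatorname{Swap}_j$ exchanges the input with the $\mathcal M$ factor of copy $j$. For $n<d$, therefore,
$$E=|*\rangle\langle\omega|+B(B^\dagger B)^{-1/2}$$
is an isometry.

The *ideal run* of a procedure starts with $\mathcal F$ in the vacuum and replaces each step by $\mathbb 1+E(\widetilde V-\mathbb 1)E^\dagger$. It holds at most $N$ copies. It is defined whenever $d>N$, even if $\mathcal M$ has infinite dimension.

**Proposition 3.2.** *Let $D=\dim\mathcal M<\infty$ and $d\ge CN^2(D+N)^2$. There is a random isometry $Y$ such that the output law under $U_Y$, averaged over $Y$, is within $1/100$ in total variation of the output law of the ideal run.*

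*Proof.* Let $G$ be a $d\times D$ matrix of independent centered complex Gaussians of variance $1/d$, and let $Y$ be its polar factor. The quantity $\Delta=\|G-Y\|$ is the largest distance from $1$ of a singular value of $G$. It is 1-Lipschitz in $G$, and its mean is at most that of $\|G^\dagger G-\mathbb 1\|_{\rm HS}$, hence at most $D/\sqrt d$.

Replacing $Y$ by $G$ changes one step by at most $2(2\Delta+\Delta^2)\le e^{4\Delta}-1$. It changes the final vector by at most $e^{4N\Delta}-1$. Gaussian concentration bounds the mean of $e^{8N\Delta}$ by $\exp(8ND/\sqrt d+16N^2/d)$. The mean square change of the final vector is thus at most
$$\exp(8ND/\sqrt d+16N^2/d)-1 .$$

Now represent $\sqrt d\,G_{ix}$ as $\beta_{ix}^\dagger+\gamma_{ix}$, as in Section 2.2. Then $G=B+B'$, where $B'=d^{-1/2}\sum_{i,x}|i\rangle\langle x|\otimes\gamma_{ix}$. At most $2N$ particles occur in the run. As in (4), $B'B'^\dagger$ equals $D/d$ plus $d^{-1}$ times a sum of swaps, one for each $\gamma$ particle. On the states that occur, we therefore have
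$$\|G-B(B^\dagger B)^{-1/2}\|\le\Delta_0:=\sqrt{(D+2N)/d}+2N/d,$$
and the same bound for the adjoint.

Replacing $G$ by $B(B^\dagger B)^{-1/2}$ produces the ideal run and changes the final vector by at most $e^{4N\Delta_0}-1$. For large $C$, the two changes have total norm at most $1/100$. The distance between two unit vectors bounds the total variation distance between their measurement laws. $\square$

Let $A$ be an operator on $\mathcal L$ with $A\omega=A^\dagger\omega=0$. Write $\widehat A$ for the sum of its actions on all copies in $\mathcal F$. For a state $\Psi$ of the ideal run, put
$$\operatorname{tot}(A)=\langle\Psi,\widehat A\Psi\rangle .$$

Let $\mathcal L_0\ni\omega$ be a closed subspace such that $V^{\pm1}$ preserve $\mathbb C^2\otimes\mathcal L_0$. Since $E$ only stores and permutes vectors, all copies stay in $\mathcal L_0$. Thus $\operatorname{tot}$ respects inequalities between quadratic forms on $\mathcal L_0$. Write $\|\cdot\|_0$ for the norm of an operator restricted to $\mathbb C^2\otimes\mathcal L_0$.

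A run involves only a finite-dimensional subspace of $\mathcal L$. Unbounded operators are allowed below when their domains contain this subspace, with $A^\dagger A$ read as a quadratic form.

**Proposition 3.3.** *At every stage of an ideal run with $N$ steps, the following hold.*

*(a) If $A$ is Hermitian and $A\omega=0$, then $|\operatorname{tot}(A)|\le N\|[A,V]\|_0$.*

*(b) If $A$ is an operator or a column of operators with $A\omega=0$, then $\operatorname{tot}(A^\dagger A)^{1/2}\le N\|[A,V]\|_0$.*

*(c) If $A_1\omega=A_2\omega=0$ and $F$ is a contraction on $\mathcal A$, then*
$$|\langle F\Psi,\widehat{A_1^\dagger A_2}\,\Psi\rangle|\le\operatorname{tot}(A_1^\dagger A_1)^{1/2}\operatorname{tot}(A_2^\dagger A_2)^{1/2}.$$

*Proof.* Suppose $A\omega=A^\dagger\omega=0$. We have $\widehat AB=B(A+\widehat A)$, and $A+\widehat A$ commutes with the swaps in (4). Hence
$$\widehat AE=E(A+\widehat A),\qquad E^\dagger\widehat A=(A+\widehat A)E^\dagger .\tag{5}$$
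Write $\Psi=E\xi+\Psi^\perp$ with $E^\dagger\Psi^\perp=0$. Then
$$\operatorname{tot}(A)=\langle\xi,A\xi\rangle+\langle\xi,\widehat A\xi\rangle+\langle\Psi^\perp,\widehat A\Psi^\perp\rangle .\tag{6}$$
This total starts at zero and is unchanged by the procedure's own unitaries. A step replaces $\xi$ by $\widetilde V\xi$, which changes only the first term. Also $\|[A,\widetilde V]\|_0\le\|[A,V]\|_0$, because $[A,V^{-1}]=-V^{-1}[A,V]V^{-1}$. This proves (a).

For (b), apply (6) to $A^\dagger A$. All three terms are nonnegative, and $\|A\widetilde V\xi\|\le\|A\xi\|+\|[A,V]\|_0$. Part (c) is the Cauchy–Schwarz inequality for the sum over copies. $\square$

### 3.4. Proofs of the corollaries

*Proof of Corollary 3.1.* Take $\varepsilon=c'T\sqrt m/(N\log^3N)$ with $c'$ a small constant. Then $N$ is below the bound of Theorem 3.1. So (1) fails for some $U$, and the risk exceeds $\varepsilon^2/3$.

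For the upper bound we use Theorem 1 of Huggins et al. (2022). It estimates the expectations of $m$ observables $X_k$ of norm at most one, all within $\varepsilon$ with probability $2/3$. The observables enter only through $\sqrt m/\varepsilon$ uses, up to logarithms, of the controlled product $\prod_ke^{-2ix_kX_k}$ or its inverse.

For $X_k=U^{-kq}XU^{kq}$ this product telescopes and costs $2T$ steps, as in their application to correlation functions. Take coordinatewise medians of $O(\log(1/\varepsilon))$ repetitions and truncate to $[-1,1]$. The resulting MSE is $O(\varepsilon^2)$. If the budget is too small for this, the zero estimator satisfies the bound. $\square$

*Proof of Corollary 3.2.* Put $w=\lceil C'L\rceil$ with $C'$ large, $p=2w+1$ and $m=\lfloor2\tau/(\pi p)\rfloor$. Use $O(\log\tau)$ qubits for a cyclic clock of length $2mp$, and let $U$ act on the others. Divide the clock into cells $[kp-w,kp+w]$, $0\le k<2m$.

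Conjugate the clock shift by the unitary that applies $U^{\min(k,2m-k)}$ on cell $k$. The result $\Sigma$ costs one step of $U$. Write $\Sigma=e^{-ix}$ with $x$ Hermitian and $\|x\|\le\pi$, and define
$$H=\tfrac2\pi f_w(\sin x),\qquad \sin x=(\Sigma^\dagger-\Sigma)/(2i),$$
where $f_w$ is the Taylor polynomial of $\arcsin$ of degree $w$. Its coefficients are nonnegative and sum to at most $\pi/2$. So $H$ is a combination of $\Sigma^j$, $|j|\le w$, whose absolute coefficients sum to at most one. It has a block encoding costing $O(w)$ steps [Childs and Wiebe (2012)].

Start the clock with amplitudes proportional to $\binom{2w}{w+t}$, $|t|\le w$. A fixed change of clock basis makes this the all-zero state. The spectral weights of $x$ are proportional to $\cos^{4w}(x/2)$, so $|x|>1$ has weight at most $2mp\cos^{4w}(1/2)$. For $|x|\le1$ we have $|f_w(\sin x)-x|\le\frac\pi2\sin^w(1)$.

Hence, at time $\pi kp/2\le\tau$, the state is within $\varepsilon/2$ of the state obtained by applying $\Sigma^{kp}$. In the latter, $X$ has expectation $\theta_k(U)$. A procedure with $N'$ calls therefore satisfies (1) with $q=1$, accuracy $2\varepsilon$ and $O(wN')$ steps. Theorem 3.1 gives $wN'\ge cm^{3/2}/(\varepsilon L^3)$. $\square$

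## 4. An example

We now prove Proposition 3.1. In the system below, learning $\vartheta_k$ from a copy requires putting energy into some of its oscillators. That energy disturbs a rotor, and a disturbed rotor switches off the signal at distant times. The rotor can be restored, but only for a small amount of energy per round trip to those times. We install this mechanism at every dyadic time scale.

The design is suggested by two classical facts. Conservation laws restrict measurement [Araki and Yanase (1960)], and local measurements disturb the vacuum of a field [Reeh and Schlieder (1961)]. Neither theorem is used in the proof.

### 4.1. Harmonic oscillators coupled to rotors

Put
$$r=\lceil4\log_2K\rceil,\qquad J=8r^2,\qquad S=\lfloor\log_2m\rfloor,\qquad\eta=2^{1-r}.$$

**Proposition 4.1.** *There is a real polynomial $g(z)=\sum_{j=1}^Jg_jz^j$ with $\sum_jg_j^2\le3$ and $|g(e^{i\alpha})-1|\le\eta$ for $|\alpha|\le1/(2r)$.*

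*Proof.* Let $\rho=1-1/r$ and $p(z)=((1-z)/(1-\rho z))^r$, so that $p(0)=1$. On the unit circle,
$$|1-\rho z|^2=r^{-2}+\rho|1-z|^2 .$$
Thus $|p|\le\rho^{-r/2}\le2$ on the circle, and $|p|\le2^{-r}$ on the stated arc.

On $|z|=1+1/(2r)$ we have $|1-\rho z|\ge1/(2r)$, which gives $|p|\le(1+2|z|)^r\le4^r$. By Cauchy's estimate, the absolute Taylor coefficients beyond degree $J$ sum to at most
$$2r\,4^r(1+1/(2r))^{-J}\le2r\,4^{-r}\le2^{-r}.$$
Let $1-g$ be the Taylor polynomial of $p$ of degree $J$. Parseval's identity gives $\sum_jg_j^2\le3$. $\square$

For $0\le s<S$, the *blocks* of level $s$ are the nonempty sets $\mathcal K\cap(j2^s,(j+1)2^s]$. There are at most $2m/2^s$ of them. Blocks of different levels are regarded as distinct. Two blocks of the same level are *neighbors* if their indices $j$ differ by at most one, so a block is its own neighbor. Write $I_s(k)$ for the block of level $s$ containing $k$.

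The space $\mathcal L$ is the tensor product of three kinds of factors:

- a clock $t\in\mathbb Z_{2T}$;
- a rotor $L^2(\mathbb R/2\pi\mathbb Z)$ for each block $I$, with angle $\alpha_I$ and angular momentum $\ell_I=-i\partial/\partial\alpha_I$;
- an oscillator with annihilation operator $c_{ksj}$ for each $k\in\mathcal K$, $0\le s<S$ and $1\le j\le J$.

Fix a smooth real function $\chi$ of unit norm, supported in $|\alpha|\le1/(2r)$, with $\lambda:=\|\chi'\|\le Cr$. Let $\Pi_I$ project rotor $I$ onto $\chi$. We call the rotor *intact* on the range of $\Pi_I$ and *disturbed* on its orthogonal complement. Let $\Omega$ be the state with all rotors intact and all oscillators in the vacuum, and put $\omega=|t=0\rangle\otimes\Omega$.

For $k\in\mathcal K$, define
$$\Phi_k=(SJ)^{-1/2}\sum_{s,j}\big(e^{ij\alpha_{I_s(k)}}c_{ksj}^\dagger+e^{-ij\alpha_{I_s(k)}}c_{ksj}\big).$$
Let $Q_k$ be the product of $\Pi_I$ over all levels $s$ and all blocks $I$ of level $s$ that are not neighbors of $I_s(k)$. It commutes with $\Phi_k$. With $\sigma_y$ acting on the factor $\mathbb C^2$, put
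$$R_{kq}=\exp\big[-\tfrac i2\sigma_y(\vartheta_k+\Phi_k)Q_k\big]\qquad(k\in\mathcal K),$$
and $R_t=\mathbb 1$ at all other clock values. The hidden step is
$$V=\sum_{t\in\mathbb Z_{2T}}|t+1\rangle\langle t|\otimes R_{t+1}R_t^\dagger .$$

Starting from $|0\rangle\otimes\omega$, after $t$ steps the clock is $t$ and the rest of the state is $R_t(|0\rangle\otimes\Omega)$. In $\Omega$ we have $Q_k=1$, and $\Phi_k$ is standard normal. The expectation of $\sigma_x$ after $kq$ steps is therefore
$$e^{-1/2}\sin\vartheta_k .\tag{7}$$

Let $\Psi=\Psi_\vartheta$ be the final state of the ideal run for this $V$. It is smooth in $\vartheta$ because $V$ is smooth in norm. All vectors of $\mathcal L$ in the run are smooth in the angles and of Schwartz class in the oscillators. They lie in the domains of all operators used below.

Let $\mathcal L_0$ be the subspace on which every angle satisfies $|\alpha_I|\le1/(2r)$ and at most three rotors of each level are disturbed. The projections defining these conditions commute. The operator $R_{kq}$ preserves the arcs and commutes with $Q_k$. It acts nontrivially only when $Q_k=1$, and then all disturbed rotors of level $s$ are neighbors of $I_s(k)$. Hence every $R_t^{\pm1}$, and also $V^{\pm1}$, preserves $\mathbb C^2\otimes\mathcal L_0$.

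For $A=\sum_t|t\rangle\langle t|\otimes A(t)$, put $A^\circ(t)=R_t^\dagger A(t)R_t$. We will repeatedly use
$$[A,V]=\sum_t|t+1\rangle\langle t|\otimes R_{t+1}\big(A^\circ(t+1)-A^\circ(t)\big)R_t^\dagger .\tag{8}$$

### 4.2. Counting copies and energy

Let $|t|$ be the cyclic distance from $t$ to $0$, and put
$$w_t=\min(1,2|t|/T),\qquad M(t)=\mathbb 1-(1-w_t)|\Omega\rangle\langle\Omega| .$$
Then $M\omega=0$, and $M(t)=\mathbb 1$ whenever $R_t\ne\mathbb 1$. By (8) and Proposition 3.3(a),
$$\operatorname{tot}(M)\le2N/T .\tag{9}$$
This bounds the mean number of copies that have traveled far enough to be useful.

Define commuting operators by
$$O_{k,S}=M,\qquad O_{k,s}=\prod_{s'=s}^{S-1}(\mathbb 1-\Pi_{I_{s'}(k)})\quad(0\le s<S).$$
Since $M(\mathbb 1-\Pi_I)=\mathbb 1-\Pi_I$, telescoping gives
$$M=O_{k,0}+\sum_{s=0}^{S-1}O_{k,s+1}\Pi_{I_s(k)} .\tag{10}$$

On $\mathcal L_0$ we have $\sum_kO_{k,s}^2\le3\cdot2^sM$. For $s<S$, this holds because at most three rotors of level $s$ are disturbed and the sum kills $\Omega$. For $s=S$, it follows from $m<2^{S+1}$. By (9),
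$$\sum_{k\in\mathcal K}\operatorname{tot}(O_{k,s}^2)\le6\cdot2^sN/T\qquad(0\le s\le S).\tag{11}$$

For a block $I$ of level $s$, define the oscillator energy $W_I=\sum_{k\in I}\sum_jj\,c_{ksj}^\dagger c_{ksj}$.

**Proposition 4.2.** *For each level $s$,*
$$\sum_{I\text{ of level }s}\operatorname{tot}(\Pi_IW_I)\le\frac{13\lambda N}{q2^s}.\tag{12}$$

*Proof.* The operator $h_I=W_I-\ell_I$ commutes with every $\Phi_k$. Set
$$\bar h_I=\Pi_I|h_I|\Pi_I+(\mathbb 1-\Pi_I)|h_I|(\mathbb 1-\Pi_I),\qquad\Delta_I=|h_I|-\bar h_I .$$
The operator $W_I$ is nonnegative and commutes with $\ell_I$ and $\Pi_I$. Hence
$$\|\Delta_I\|=\big\|(\mathbb 1-\Pi_I)(|W_I-\ell_I|-W_I)\Pi_I\big\|\le\|\ell_I\chi\|=\lambda .$$

Since $\chi$ is real, $\langle\chi,\ell_I\chi\rangle=0$, and so $\bar h_I\ge\Pi_Ih_I\Pi_I=\Pi_IW_I$. The vector $\Omega$ is an eigenvector of $\bar h_I$ with eigenvalue $e_0=\langle\chi,|\ell_I|\chi\rangle\le\lambda$, and $W_I\Omega=0$. It follows that
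$$\bar h_I-e_0\ge\Pi_IW_I-\lambda(\mathbb 1-|\Omega\rangle\langle\Omega|).\tag{13}$$

Let $v_I(t)=\big(1-\operatorname{dist}(t,qI)/(q2^s)\big)_+$, with cyclic distance. Since $q2^s\le T/2$ and $\operatorname{dist}(t,qI)\ge T/2-|t|$, we have $v_I(t)\le w_t$. Define
$$\Gamma_s(t)=\sum_{I\text{ of level }s}\big(\bar h_I-e_0+v_I(t)\Delta_I\big).$$
Then $\Gamma_s\omega=0$. Each summand commutes with $R_t$, as we check at $t=kq$:

- If $k\in I$, the summand is $|h_I|-e_0$. It commutes with $\Phi_k$, and $Q_k$ does not involve rotor $I$.
- If $k$ lies in another neighbor of $I$, then $R_{kq}$ acts on none of the factors belonging to $I$.
- Otherwise $v_I(kq)=0$. The operator $R_{kq}$ involves these factors only through $\Pi_I$, which commutes with $\bar h_I$.

At most five of the functions $v_I$ change between $t$ and $t+1$, each by at most $1/(q2^s)$. By (8) and Proposition 3.3(a),
$$\operatorname{tot}(\Gamma_s)\le5\lambda N/(q2^s).\tag{14}$$

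Both $\mathbb 1-|\Omega\rangle\langle\Omega|$ and $w_t\mathbb 1$ are bounded by $M(t)$. Therefore (13) gives
$$\sum_{I\text{ of level }s}\Pi_IW_I\le\Gamma_s+4\lambda m2^{-s}M .$$
Combining this with (9), (14) and $T=mq$ proves (12). $\square$

The factor $2^s$ in (11) and the factor $2^{-s}$ in (12) will cancel at every level.

### 4.3. Proof of the information inequality

Define
$$a_{k,s}=(SJ)^{1/2}\sum_jg_jc_{ksj},\qquad\kappa^2=SJ\sum_jg_j^2\le24r^3 .$$
Then $[a_{k,s},\Phi_k]=g(e^{i\alpha_{I_s(k)}})$, so
$$R_{kq}^\dagger a_{k,s}R_{kq}=a_{k,s}-\tfrac i2\sigma_yQ_k\,g(e^{i\alpha_{I_s(k)}}),\qquad R_{kq}^\dagger\partial_kR_{kq}=-\tfrac i2\sigma_yQ_k .\tag{15}$$
The operator $a_{k,s}$ commutes with all other $R_t$. On $\mathcal L_0$, the factor $g$ is within $\eta$ of $1$. Differentiation in $\vartheta_k$ can therefore be replaced by annihilation at any level, as we now show.

Put $A_k=Ma_{k,0}$, so that $A_k\omega=A_k^\dagger\omega=0$. Let
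$$\Xi_k=\partial_k\Psi-\widehat A_k\Psi .$$
This vector starts at zero and is rotated by the procedure's own unitaries. By (5), a step rotates it and adds $E(\partial_k\widetilde V-[A_k,\widetilde V])E^\dagger\Psi'$, where $\Psi'$ is the state before the step.

The operator $[A_k,V]-\partial_kV$ has the form (8), with $A^\circ(t)$ replaced by $A_k^\circ(t)-R_t^\dagger\partial_kR_t$. By (15), the increment of this expression is
$$(w_{t+1}-w_t)|\Omega\rangle\langle\Omega|a_{k,0}$$
plus an operator of restricted norm at most $\eta$. The vectors $a_{k,0}^\dagger\Omega$ are orthogonal and have norm $\kappa$. By Bessel's inequality, the column of the operators $[A_k,V]-\partial_kV$ has restricted norm at most $2\kappa/T+\sqrt m\,\eta$.

The same bound holds for $V^{-1}$, since the corresponding operators are $-V^{-1}([A_k,V]-\partial_kV)V^{-1}$. Summing over the steps gives
$$\sum_k\|\Xi_k\|\le\sqrt m\Big(\sum_k\|\Xi_k\|^2\Big)^{1/2}\le\frac{2\kappa N\sqrt m}T+mN\eta .\tag{16}$$

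It remains to bound $\sum_k|\operatorname{Re}\langle F_k\Psi,\widehat A_k\Psi\rangle|$. By (10),
$$A_k=\sum_sO_{k,s+1}\Pi_{I_s(k)}a_{k,s}+\sum_sO_{k,s+1}\Pi_{I_s(k)}(a_{k,0}-a_{k,s})+O_{k,0}a_{k,0}.\tag{17}$$
We treat the three parts in order.

*First part.* We have $a_{k,s}^\dagger a_{k,s}\le\kappa^2\sum_jc_{ksj}^\dagger c_{ksj}$. Apply Proposition 3.3(c), then Cauchy–Schwarz in $k$, and then (11) and (12). The contribution of level $s$ is at most
$$\Big(\frac{6\cdot2^{s+1}N}T\Big)^{1/2}\Big(\frac{13\kappa^2\lambda N}{q2^s}\Big)^{1/2}\le13\kappa\sqrt\lambda\,\frac{N\sqrt m}T .$$
Since $S\le r$, the sum over levels is at most $Cr^3N\sqrt m/T$.

*Second part.* Equations (8) and (15) give $\|[a_{k,0}-a_{k,s},V]\|_0\le\eta$. There are at most $N$ copies, so Proposition 3.3(b) and (c) bound this contribution by $mSN^{3/2}\eta$.

*Third part.* Put $Z_k=a_{k,0}+a_{k,0}^\dagger$. The projection $O_{k,0}$ acts only on rotors, and $F_k$ is Hermitian. Hence
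$$2\big|\operatorname{Re}\langle F_k\Psi,\widehat{O_{k,0}a_{k,0}}\,\Psi\rangle\big|=\big|\langle F_k\Psi,\widehat{O_{k,0}Z_k}\,\Psi\rangle\big|\le\operatorname{tot}(O_{k,0}|Z_k|).$$

Let $f(z)=(|z|-2\kappa\sqrt r)_+$. In the vacuum, $Z_k$ is centered normal with variance $\kappa^2$, so $\|f(Z_k)\omega\|\le\kappa e^{-r}$. By (15), conjugation by $R_{kq}$ adds $\sigma_yQ_k\operatorname{Im}g$ to $Z_k$. This term commutes with $Z_k$ and has restricted norm at most $\eta$. Since $f$ is 1-Lipschitz, $\|[f(Z_k),V]\|_0\le\eta$.

The operator $A'=f(Z_k)(\mathbb 1-|\omega\rangle\langle\omega|)$ therefore satisfies
$$A'\omega=0,\qquad\|[A',V]\|_0\le\eta+2\kappa e^{-r},\qquad O_{k,0}A'=O_{k,0}f(Z_k).$$
Using $|z|\le2\kappa\sqrt r+f(z)$, (11) and Proposition 3.3(b) and (c), we obtain
$$\sum_k\operatorname{tot}(O_{k,0}|Z_k|)\le12\kappa\sqrt r\,N/T+mN^{3/2}(\eta+2\kappa e^{-r}).$$

Finally, $m,T\le K$, $N\le K^2$ and $2^{-r}\le K^{-4}$ imply $mN^{3/2}2^{-r}\le N/T$. Thus (16) and all three parts of (17) contribute at most $Cr^3N\sqrt m/T$. This proves Proposition 3.1(b).

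### 4.4. Reduction to finitely many qubits

Let $\mathcal L'$ be spanned by $\omega$ and the basis states whose occupation numbers and absolute angular momenta are all at most $\Lambda$. Let $P$ project onto $\mathcal L'$, and let $\mathcal N=\sum c_{ksj}^\dagger c_{ksj}$. We have $|\ell_I|\le W_I+|h_I|$ and $\sum_IW_I\le J\mathcal N$, and there are at most $4m$ blocks. Hence
$$\Lambda(\mathbb 1-P)\le\mathcal N+\sum_I|\ell_I|\le(J+1)\mathcal N+\sum_s\Gamma_s+8m\lambda .$$

Conjugation by $R_t$ changes the column $(c_{ksj})$ by an operator of norm at most $1/2$. So (8) and Proposition 3.3(b) give $\operatorname{tot}(\mathcal N)\le N^2$. Together with (14), this shows that the choice $\Lambda=K^C$ ensures
$$\operatorname{tot}(\mathbb 1-P)\le\zeta^2,\qquad\zeta=1/(600K^2),\tag{18}$$
at every stage of every ideal run with at most $K^2$ steps.

Choose a unitary $V'$ on $\mathbb C^2\otimes\mathcal L'$ with $PVP=V'|PVP|$, and extend it by the identity. Then $\widetilde V'$ is a polar factor of $P\widetilde VP$.

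Let $\xi=E^\dagger\Psi'$, where $\Psi'$ is the state before a step of the run with $V$. By (6) and (18), both $\|(\mathbb 1-P)\xi\|$ and $\|(\mathbb 1-P)\widetilde V\xi\|$ are at most $\zeta$. Since $(1-x)^2\le1-x^2$ on $[0,1]$,
$$\|(\widetilde V'-P\widetilde V)P\xi\|\le\|(\mathbb 1-P)\widetilde VP\xi\|\le2\zeta .$$
It follows that $\|(\widetilde V'-\widetilde V)\xi\|\le6\zeta$. Replacing $V$ by $V'$ thus changes the final state of the ideal run by at most $6N\zeta\le1/100$.

Apply the same estimate to the procedure that simply evolves $\psi_0$ for $kq$ steps. It shows that the expectation (7) changes by at most $12T\zeta\le\varepsilon$.

The run with $V'$ stays within $\mathcal L'$, and
$$\log\dim\mathcal L'\le\log(2T+1)+(mSJ+4m)\log(2\Lambda+1)\le Cm\log^4K .$$
For $b\ge Cm\log^4K$ with $C$ large, Proposition 3.2 applies to $(\mathcal L',V')$. It gives a random unitary $U_Y$ on $b$ qubits, at a further cost of $1/100$ in total variation. By (3), its expectations $\theta_k(U_Y)$ are those of $V'$. This proves Proposition 3.1(a) and completes the proof of Theorem 3.1. $\square$
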